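# On Polynomial Correctors for Convergent Sequences of Convex Functions

Claude

*Autonomous unpublished manuscript*

A sequence of closed convex functions on $R^n$ whose epigraphs converge to that of $f$ need not converge pointwise. We ask when polynomial maps of degree at most $r$, tending to the identity, restore pointwise convergence for every such sequence. This happens exactly when the domain of $f$ has interior points, or $f$ is affine on its domain and that domain is a product of at most $r$ simplices, an orthant and a subspace. For compact domains with empty interior we estimate the worst remaining error. It decreases faster than every power of $r$ if and only if $f$ is affine on its domain and the domain is a simple polytope. It is $O(r^{-2})$ whenever the objective has a Lipschitz gradient, and this order is exact for nonsimple polytopes and for discs. The results apply to the convergence of convex sets and of the infima of linearly perturbed convex programs.

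## 1. Introduction

Approximation theorems for convex programs rest on the convergence of epigraphs, called $\tau$-convergence in [1]. In Mosco's description [2], the value of the limit $f$ at $x$ is recovered by evaluating the approximants $f_\nu$ at suitable points $x_\nu\to x$. Salinetti and Wets identified equi-lower semicontinuity as the condition that allows the choice $x_\nu=x$ [1, Theorem 3]. Since this condition need not pass to the conjugates, their theorem on infima [1, Theorem 6] involves a correction: there are $x_\nu^*\to0$ with

$$\inf[f_\nu-\langle\cdot,x_\nu^*\rangle]\to\inf f. \tag{1.1}$$

Such a correction treats one point, or one perturbed problem, at a time. One would like to treat them all by a single formula $x_\nu=T_\nu x$, with $T_\nu$ affine or at least polynomial. We call such a sequence of maps a *corrector*. There is an obstruction already in $R^3$. When a tetrahedron is flattened onto a square, the affine images of the square inside it do not approach the whole square, whereas suitable bilinear images do.

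This paper determines how far such formulas can go on $R^n$. Theorem 1 lists the limits $f$ for which every $\tau$-convergent sequence has a corrector of degree at most $r$. For $f$ with compact domain and no interior points, we then study the worst error $e_r(f)$ left by maps of degree $r$. Theorem 2 shows that there are three cases:

- If $f$ is affine on its domain, a product of simplices, then $e_r(f)$ is eventually zero.
- If $f$ is affine on its domain, any other simple polytope, then $e_r(f)$ lies between two decreasing geometric sequences.
- Otherwise $\limsup r^8e_r(f)>0$.

Theorem 3 gives $e_r(f)=O(r^{-2})$ when $f$ is the restriction to its compact domain of a convex function with Lipschitz gradient. It also gives matching lower bounds for nonaffine objectives, nonsimple polytopes and domains with a curved boundary point. We do not claim that the exponent 8 is optimal, and in infinite dimension we give only a counterexample.

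Later comparisons of the two convergences [3; 4; 5, Chap. 7] give conditions under which no correction is needed. The closest precedents for the present question lie elsewhere. In degree one, the role of simplices goes back to the separation and selection theorems of Edwards [6] and Lazar [7]; Lemma 4 below gives the finite-dimensional converse in every degree. Wachspress [8] observed that general polygons require rational barycentric coordinates, and we use Warren's extension of his coordinates to polytopes [9]. The order $r^{-2}$ is Korovkin's limit for positive polynomial operators on an interval [10]. Lemma 7 attains it on every convex body, with a constant depending only on the dimension. Its proof uses a form of Dubiner's metric [11], whose doubling property was established by Dai and Prymak [12], and a schedule of increasingly precise measurements borrowed from phase estimation [13].

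As in [1], a *closed* convex function is proper and lower semicontinuous, $\psi_D$ is the indicator function of $D$, and $0^+D$ is its recession cone. We use [14] for convex analysis. A $k$-dimensional polytope is *simple* if exactly $k$ edges meet at each vertex. Products of sets are understood up to affine isomorphism. Throughout, $r\ge1$, and $c,C$ denote positive constants independent of $r$.

We use the following classical facts about polynomials of degree at most $r$ that are bounded by 1 on a given set [15, 16].

- (Markov) On $[0,1]$ the derivative is at most $2r^2$. On a convex body the first and second derivatives are at most $Cr^2$ and $Cr^4$.
- (Bernstein) On a convex body the first derivative is at most $Cr$ on any fixed compact subset of the interior, and along any circle of fixed radius in the body.
- (Chebyshev) If the set is a segment, the value at a fixed point of its line is at most $C^r$.

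## 2. Correctors and Lifts of Convex Functions

Let $f$ be closed and convex on $R^n$. Put $K=\operatorname{dom}f$, $V=\operatorname{aff}K$ and $k=\dim V$. After a translation, $V$ is a linear subspace. Gradients of functions on $K$ are taken in $V$.

For closed convex $f_\nu$, the relation $f_\nu\to^\tau f$ means that every $x$ is the limit of a sequence with $\limsup f_\nu(x_\nu)\le f(x)$, and that

$$\liminf f_\nu(x_\nu)\ge f(x)\qquad\text{whenever }x_\nu\to x. \tag{2.1}$$

A *corrector* for $\{f_\nu\}$ is a sequence of polynomial maps $T_\nu:R^n\to R^n$ such that

$$T_\nu x\to x\quad\text{and}\quad f_\nu(T_\nu x)\to f(x)\qquad\text{for all }x\in K. \tag{2.2}$$

It has *degree at most $r$* if every $T_\nu$ does. In that case (2.2) can be arranged on all of $R^n$. Indeed, $T_\nu x\to x$ on $V$. If $P$ is the orthogonal projection on $V$, the maps $T_\nu(Px)+x-Px$ tend to the identity everywhere, and (2.1) applies off $K$.

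For $D\subset K$, set

$$\delta_r(f_\nu,D)=\inf_T\ \sup_{x\in D}\ \max\{|Tx-x|,\ f_\nu(Tx)-f(x)\},$$

where $T$ ranges over polynomial maps of degree at most $r$. Let $D_m=\{x\mid |x|\le m,\ f(x)\le m\}$. If $\delta_r(f_\nu,D_m)\to0$ for every large $m$, a diagonal choice and (2.1) give a corrector of degree at most $r$. When $K$ is compact, we define

$$e_r(f)=\sup\Big\{\limsup_\nu\delta_r(f_\nu,K)\ \Big|\ f_\nu\to^\tau f\Big\}. \tag{2.3}$$

Upper bounds come from polynomial weights.

**LEMMA 1.** *Suppose that $f_\nu\to^\tau f$, that $v_1,\dots,v_N\in K$, and that $p_1,\dots,p_N$ are polynomials of degree at most $r$ which are nonnegative and sum to 1 on $D\subset K$. Then*

$$\limsup_\nu\delta_r(f_\nu,D)\le\sup_{x\in D}\max\Big\{\Big|\sum p_i(x)v_i-x\Big|,\ \sum p_i(x)f(v_i)-f(x)\Big\}.$$

*Proof.* Choose $v_{i\nu}\to v_i$ with $f_\nu(v_{i\nu})\to f(v_i)$. Put $T_\nu x=\sum p_i(x)v_{i\nu}$ and use the convexity of $f_\nu$. ∎

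Lower bounds come from flattening a function of one more variable. A *lift* of $f$ is a closed convex function $F$ on $V\times R$ such that $\min_sF(x,s)=f(x)$ for all $x\in V$, and $s$ is bounded on each set $\{|x|\le m,\ F(x,s)\le m\}$. If $k<n$, fix a unit vector $e\perp V$ and put

$$f_\nu(x+(s/\nu)e)=F(x,s)\quad(x\in V),\qquad f_\nu=+\infty\ \text{ off }V+Re. \tag{2.4}$$

**LEMMA 2.** *Suppose that $k<n$ and that $F$ is a lift of $f$. Then the sequence (2.4) $\tau$-converges to $f$. If it has a corrector of degree at most $r$, there is a polynomial $p$ of degree at most $r$ with $F(x,p(x))=f(x)$ on $K$.*

*Proof.* If $F(x,s)=f(x)$, the points $x+(s/\nu)e$ recover $f(x)$. If $x_\nu+(s_\nu/\nu)e\to x$ along a subsequence on which the values are bounded above, then $s_\nu$ is bounded. Hence $x_\nu\to x$, and $F(x_\nu,s_\nu)\ge f(x_\nu)$ gives (2.1).

Given a corrector, let $p_\nu(x)=\nu\langle T_\nu x,e\rangle$ for $x\in V$. For each $x\in K$ we have $F(PT_\nu x,p_\nu(x))\to f(x)$, so $p_\nu(x)$ is bounded. Since $K$ has interior in $V$, a subsequence of $p_\nu$ converges to a polynomial $p$ of degree at most $r$. Lower semicontinuity gives $F(x,p(x))\le f(x)$. ∎

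For a probability measure $\mu$ on a compact $K$, write $b(\mu)$ for its barycenter, and let

$$\mathscr M(x,\eta)=\Big\{\mu\ \Big|\ |b(\mu)-x|\le\eta,\ \int f\,d\mu\le f(x)+\eta\Big\}.$$

**LEMMA 3.** *Suppose that $K$ is compact, $k<n$, $z$ is continuous on $K$, and $\eta>e_r(f)$. Then there is a polynomial $p$ of degree at most $r$ such that, for every $x\in K$,*

$$p(x)=\int z\,d\mu_x\qquad\text{for some }\mu_x\in\mathscr M(x,\eta). \tag{2.5}$$

*Proof.* Let $F(x,s)$ be the minimum of $\int f\,d\mu$ subject to $b(\mu)=x$ and $\int z\,d\mu=s$. The probability measures on $K$ form a weakly compact set on which $\int f\,d\mu$ is lower semicontinuous. Hence the minimum is attained when finite, and $F$ is closed and convex. By Jensen's inequality, $F(x,s)\ge f(x)=F(x,z(x))$ on $K$, so $F$ is a lift.

For large $\nu$ the function (2.4) satisfies $\delta_r(f_\nu,K)<\eta$. Take a corresponding map $T$ and put $p(x)=\nu\langle Tx,e\rangle$. ∎

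## 3. Correctors of Bounded Degree

A closed convex set $L\subset K\times R$ *lies over* $K$ if it projects onto $K$ and its part above each bounded set is bounded.

**LEMMA 4.** *Suppose that $K\subset R^k$ is closed and convex with nonempty interior, and that every set lying over $K$ contains the graph, over $K$, of a polynomial of degree at most $r$. Then*

$$K\cong\Delta_1\times\dots\times\Delta_s\times R_+^a\times R^b,\qquad 0\le s\le r, \tag{3.1}$$

*where the $\Delta_i$ are simplices of positive dimension.*

*Proof.* Write $K=K_0\times R^b$ with $K_0$ containing no line. The hypothesis passes to $K_0$, so assume $K=K_0$.

We use the following construction twice. Let $\Gamma$ be a pointed closed convex cone, let $u_1,\dots,u_N$ generate distinct extreme rays, and let $z_1,\dots,z_N$ be real numbers. There is a closed convex cone $L_\Gamma$ over $\Gamma$, on which $|s|\le C|u|$, whose fiber above $u_j$ is $\{z_j\}$. To obtain it, take a continuous function with the appropriate $N$ values on a compact base of $\Gamma$, and form the cone over the convex hull of its graph.

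First take for $\Gamma$ the closed cone generated by $K\times\{1\}$. Extreme points of $K$ give extreme rays of $\Gamma$, and the section of $L_\Gamma$ above $K\times\{1\}$ lies over $K$. Thus polynomials of degree at most $r$ interpolate arbitrary data on any finite set of extreme points. So $K$ has finitely many extreme points. If $Q$ is their convex hull, then $K=Q+0^+K$ [14, Theorem 18.5].

Next take $\Gamma=0^+K$, and let $p$ have its graph in $(Q\times\{0\})+L_\Gamma$. Fix $v\in K$. The polynomial $t\mapsto p(v+tu_j)$ grows at most linearly, so it is affine. Consequently $(u_j,\langle\nabla p(v),u_j\rangle)\in L_\Gamma$, that is, $z_j=\langle\nabla p(v),u_j\rangle$. Since the $z_j$ are arbitrary, the extreme rays of $0^+K$ are linearly independent. In particular $K$ is a polyhedron.

For a vertex $v$, let

$$L_v=\operatorname{conv}\big(\{(v,1)\}\cup\{(w,0)\mid w\ne v\text{ a vertex}\}\big)+(0^+K\times\{0\}), \tag{3.2}$$

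and let $p_v$ have its graph in $L_v$. A representation of a point in a face can use only the vertices and recession directions of that face. Therefore $p_v=0$ on each face missing $v$, $p_v=1$ on each unbounded edge at $v$, and $p_v((1-t)v+tw)=1-t$ on each edge $[v,w]$.

Fix $v$. If $[v,w]$ is an edge, the functional $\nabla p_w(v)$ equals 1 at $w-v$ and vanishes on the other edge directions at $v$. A linear dependence among these directions can thus involve only unbounded edges. Those give distinct extreme rays of $0^+K$, which are independent. Hence the edge directions form a basis. In the corresponding coordinates, $v=0$, the facets through $v$ are given by $x_j\ge0$, and the bounded edges end at unit vectors.

Write the remaining facet inequalities as $\ell_i\ge0$, $1\le i\le s$, with $\ell_i(0)=1$. Since $p_v$ vanishes on these facets, $\ell_1\cdots\ell_s$ divides $p_v$, and so $s\le r$. Restrict this divisibility to the edges at $v$. On an unbounded edge every $\ell_i$ is constant. On a bounded edge exactly one is nonconstant, namely the one that ends the edge. Therefore $\ell_i=1-\sum_{j\in I_i}x_j$ with disjoint nonempty sets $I_i$, which is (3.1). ∎

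**THEOREM 1.** *Suppose that $f$ is a closed convex function on $R^n$. Then every sequence of closed convex functions $\tau$-converging to $f$ has a corrector of degree at most $r$ if and only if either*

(i) *$\operatorname{int}\operatorname{dom}f\ne\varnothing$; or*

(ii) *$\operatorname{dom}f$ has the form (3.1) and $f$ is affine on it.*

*Proof.* Assume (i). Fix $x_0\in\operatorname{int}K$ and let $Tx=(1-t)x+tx_0$ with $0<t<1$. The set $TD_m$ is compact in $\operatorname{int}K$, so $f_\nu\to f$ uniformly on it [5, Theorem 7.17]. Also $f(Tx)\le(1-t)f(x)+tf(x_0)$. As $t$ is arbitrary, $\delta_1(f_\nu,D_m)\to0$.

Assume (ii), and write points as $(y,u)\in Q\times U$, with $Q=\prod\Delta_i$ and $U=R_+^a\times R^b$. Choose a simplex in $U$ that contains the projection of $D_m$. Let $w_j$ be its vertices and $\beta_j(u)$ its barycentric coordinates. For each vertex $v$ of $Q$, let $\lambda_v(y)$ be the product of the corresponding barycentric coordinates of the $\Delta_i$.

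Fix $v_0\in Q$. Give weight $(1-t)\lambda_v(y)$ to $(v,0)$ and weight $t\beta_j(u)$ to $(v_0,w_j/t)$. These weights have degree at most $r$ and barycenter $((1-t)y+tv_0,u)$. Since $f$ is affine on $K$ and $t$ is arbitrary, Lemma 1 gives $\delta_r(f_\nu,D_m)\to0$.

Conversely, suppose that $k<n$ and that the correctors always exist. Apply Lemma 2 to the lift that equals $s$ where $s\ge f(x)$ and $+\infty$ elsewhere. It shows that $f$ agrees on $K$ with a polynomial of degree at most $r$. By lower semicontinuity, $K$ is then closed. Applying Lemma 2 to $f(x)+\psi_L(x,s)$, for each $L$ over $K$, verifies the hypothesis of Lemma 4. This gives (3.1).

It remains to show that $f$ is affine. Let $x_0\in\operatorname{ri}K$, let $a_0$ be the affine function tangent to $f$ there, and put $u_0=f-a_0$. For $y\in K$ we have $0\le u_0\le u_0(y)$ on $[x_0,y]$. Markov's inequality gives $\langle\nabla u_0(y),y-x_0\rangle\le2r^2u_0(y)$, and convexity then gives

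$$\langle\nabla u_0(y),x-x_0\rangle\le u_0(x)+2r^2u_0(y)\qquad(x,y\in K).$$

Since $u_0(x)=o(|x-x_0|)$, it follows that $u_0(y_j)\to0$ forces $\nabla f(y_j)\to\nabla f(x_0)$.

If $f$ is not affine, there are points $x_1\in\operatorname{ri}K$ arbitrarily near $x_0$ with $\nabla f(x_1)\ne\nabla f(x_0)$. Define $a_1,u_1$ in the same way. By the preceding paragraph, $\gamma=\inf_K(u_0+u_1)>0$. The function

$$F(x,s)=\max\{f(x),\ a_0(x)+\gamma s,\ a_1(x)+\gamma(1-s)\}+\psi_{[0,1]}(s)$$

is a lift, its minimum being attained at $s=\min\{1,u_0(x)/\gamma\}$. Lemma 2 yields $p$ with $0\le p\le1$ on $K$, $p(x_0)=0$ and $p(x_1)=1$. For $x_1$ near enough to $x_0$, this contradicts Markov's inequality on a ball about $x_0$. ∎

Condition (i) is not sufficient in infinite dimension. On $\ell^2$, with unit vectors $e^j$, take $f(x)=|x|^2/2$ and $g(x)=\max\{x_1,0\}^2/2$. Put

$$f_\nu(x+(s/\nu)e^{\nu+1})=f(x)-g(x)+s\quad\text{if }x\in\operatorname{span}\{e^1,\dots,e^\nu\},\ s\ge g(x),$$

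and $f_\nu=+\infty$ elsewhere. These functions are closed and convex. The displayed value is at least $\max\{f(x),s\}$, and it equals $f(x)$ when $s=g(x)$. Hence $f_\nu\to^\tau f$ in the sense of [1]. For a corrector, the polynomials $t\mapsto\nu\langle T_\nu(te^1),e^{\nu+1}\rangle$ would converge pointwise to $\max\{t,0\}^2/2$. Their degrees therefore cannot be bounded.

## 4. The Error Left by Polynomials of a Given Degree

Until the end of the proof of Theorem 3, $K$ is compact and $1\le k<n$. We begin with polytopes.

**LEMMA 5.** *Suppose that $K$ is a polytope.*

(i) *If $K$ is not simple, then $e_r(f)\ge cr^{-2}$.*

(ii) *If $K$ is simple and is not a product of simplices, then $e_r(f)\ge c\theta_1^r$ for some $\theta_1>0$.*

(iii) *If $K$ is simple and $f$ is affine on $K$, then $e_r(f)\le C\theta_2^r$ for some $\theta_2<1$.*

*Proof.* Let $\eta>e_r(f)$. For a vertex $v$, let $\varphi_-\le\varphi_+$ be the lower and upper boundary functions of the set (3.2). They are Lipschitz, $\varphi_-$ is convex and $\varphi_+$ is concave. Lemma 3 with $z=\varphi_+$, together with Jensen's inequality, gives a polynomial $p_v$ with

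$$\varphi_--C\eta\le p_v\le\varphi_++C\eta\quad\text{on }K.$$

Thus $|p_v|\le C\eta$ on faces missing $v$, and $|p_v((1-t)v+tw)-(1-t)|\le C\eta$ on edges $[v,w]$.

(i) At some vertex $v$, the neighbors $w_j$ satisfy $\sum c_j(w_j-v)=0$ with $c_1=1$. Apply Markov's inequality on each edge at $v$. It shows that $\langle\nabla p_{w_1}(v),w_j-v\rangle$ is within $Cr^2\eta$ of 1 for $j=1$, and of 0 for $j\ne1$. Summing with the coefficients $c_j$ gives $1\le Cr^2\eta$.

(ii) Fix a vertex $v$. By the last paragraph of the proof of Lemma 4, some edge $[v,w]$ fails to be parallel to at least two facets missing $v$. As $K$ is simple, only one facet contains $w$ and misses $v$. So the line of the edge meets the hyperplane of a facet $G\not\ni v$ at a point $u=(1-t)v+tw$ with $t\ne1$.

Apply Chebyshev's inequality on that line, and on a line joining $u$ to the relative interior of $G$. We get $|p_v(u)-(1-t)|+|p_v(u)|\le C^r\eta$, whence $|1-t|\le C^r\eta$.

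(iii) Let $\ell_G\ge0$ be the facet inequalities, and put

$$N_v=|\det(\nabla\ell_G)_{G\ni v}|\prod_{G\not\ni v}\ell_G .$$

These are the numerators of the Wachspress–Warren coordinates, and $\sum_vN_v(x)(v-x)=0$ [9]. (For interior $x$, the identity says that the area-weighted facet normals of the polar of $K-x$ sum to zero [17].)

If $v$ is a vertex of the smallest face containing $x$, then $N_v(x)>0$. After a common rescaling, $W=\sum N_v$ therefore satisfies $c\le W\le1$ on $K$. Give $v$ the weight $N_v\sum_{j<m}(1-W)^j$, and give the remaining weight $(1-W)^m$ to a fixed point of $K$. The degrees are at most $Cm$, and the barycenter is within $(1-c)^m\operatorname{diam}K$ of $x$. Now apply Lemma 1. ∎

The next lemma requires no regularity of $f$ or $K$.

**LEMMA 6.** *Suppose that $e_r(f)=o(r^{-8})$. Then $f$ is polyhedral.*

*Proof.* Choose $\eta_r>e_r(f)$ with $\eta_r=o(r^{-8})$. Choose $M$ such that polynomials of degree at most $r$, bounded on $K$ by $\max\{1,\operatorname{diam}K\}$, have first and second derivatives bounded there by $Mr^2$ and $Mr^4$.

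Call $v\in K$ *sharp* if $f(y)\ge f(v)+\langle a,y-v\rangle+\kappa|y-v|^2$ on $K$ for some $a$ and some $\kappa>0$. Put

$$\omega_v(\eta)=\sup\Big\{\int|y-v|\,d\mu(y)\ \Big|\ \mu\in\mathscr M(v,\eta)\Big\}.$$

For sharp $v$ we have $\kappa\,\omega_v(\eta)^2\le(1+|a|)\eta$. Hence

$$\omega_v(\eta_r)+\eta_r\le\frac1{4Mr^4} \tag{4.1}$$

for all $r$ beyond a threshold that may depend on $v$. We show that the threshold can be chosen independently of $v$.

Assume (4.1) for some $r$, and put $\lambda=1/(Mr^4)$. Lemma 3 with $z=|\cdot-v|$ gives $p$ with $p(v)\le\omega_v(\eta_r)$ and $p(x)\ge|x-v|-\eta_r$ on $K$. By Taylor's formula,

$$\tfrac12|x-v|\le\tfrac14\lambda+\langle\nabla p(v),x-v\rangle\qquad(x\in K,\ |x-v|\le\lambda).$$

When $|x-v|=\lambda$, this says that $\langle\nabla p(v),x-v\rangle\ge|x-v|/4$. That inequality extends along rays to all farther points of $K$. Consequently

$$|x-v|\le\lambda+4\langle\nabla p(v),x-v\rangle\qquad\text{on }K.$$

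Integration gives $\omega_v(\eta)\le\lambda+4Mr^2\eta$ for every $\eta>0$. In particular, (4.1) at $2r$ implies

$$\omega_v(\eta_r)+\eta_r\le\frac1{16Mr^4}+(16Mr^2+1)\eta_r .$$

This gives (4.1) at $r$ as soon as $r\ge r_0$, where $r_0$ does not depend on $v$. Descending from $2^jr$, we conclude that (4.1) holds for every sharp $v$ and every $r\ge r_0$.

Let $v,v'$ be sharp points at distance $d>0$. Apply Lemma 3 to $z=\min\{1,|\cdot-v|/d\}$. For $r\ge r_0$,

$$1\le|p(v)-p(v')|+\frac{\omega_v(\eta_r)+\omega_{v'}(\eta_r)}d\le Mr^2d+\frac1{2Mr^4d}.$$

With $r=\lceil d^{-1/3}\rceil$ this is impossible for small $d$. So there are only finitely many sharp points $v_i$.

The conjugate $f^*$ is Lipschitz and, by Alexandrov's theorem, has a second-order expansion at almost every $a$. At such a point, with $v=\nabla f^*(a)$, there is $C_a$ such that $f^*(a+h)\le f^*(a)+\langle v,h\rangle+C_a|h|^2$ for all $h$. Taking conjugates shows that $v$ is sharp. Thus $f^*(a)=\max_i[\langle a,v_i\rangle-f(v_i)]$ almost everywhere, and hence everywhere. So $f^*$ and $f$ are polyhedral. ∎

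**THEOREM 2.** *Suppose that $f$ is a closed convex function on $R^n$ whose domain $K$ is compact, with $1\le\dim K<n$.*

(i) *If $f$ is affine on $K$ and $K$ is a product of $s$ simplices, then $e_r(f)=0$ for $r\ge s$.*

(ii) *If $f$ is affine on $K$ and $K$ is any other simple polytope, then $c\theta_1^r\le e_r(f)\le C\theta_2^r$, with $\theta_1,\theta_2\in(0,1)$.*

(iii) *In every other case, $\limsup r^8e_r(f)>0$.*

*Proof.* Part (i) follows from Lemma 1 with the weights $\lambda_v$ used in Theorem 1. Part (ii) is contained in Lemma 5.

For (iii), suppose that $e_r(f)=o(r^{-8})$. By Lemma 6, $f$ is polyhedral, and by Lemma 5(i) the polytope $K$ is simple. Since $f$ is Lipschitz on $K$, Lemma 3 with $z=f$ gives $|p-f|\le C\eta$ on $K$ for any $\eta>e_r(f)$. If $f$ were not affine, its restriction to some segment would be an affine function plus a positive multiple of $|t|$, $-1\le t\le1$. By Bernstein's theorem on the approximation of $|t|$ [15], we would have $e_r(f)\ge c/r$, a contradiction. ∎

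We turn to an upper bound for arbitrary $K$. Smoothing at scale $1/r$ and projecting back onto $K$ can displace boundary points by order $1/r$. The following construction reduces the displacement to order $r^{-2}$.

**LEMMA 7.** *Suppose that $K\subset R^k$ is a convex body of diameter $d$. For every $r$ there are probability measures $\mu_x$ on $K$, $x\in K$, such that $x\mapsto\mu_x(B)$ is a polynomial of degree at most $r$ for each Borel set $B$, and*

$$|b(\mu_x)-x|\le Cd\,r^{-2},\qquad\int|y-x|^2\,d\mu_x(y)\le Cd^2r^{-2}. \tag{4.2}$$

*Here $C$ depends only on $k$.*

*Proof.* We obtain $\mu_x$ as the law of a random estimate of $x$.

*Measurements.* For an integer $q\ge1$, let $\xi$ have density proportional to $(\sin q\xi/\sin\xi)^8$ on $[-\pi/2,\pi/2]$. This Jackson kernel is an even trigonometric polynomial in $2\xi$ of degree less than $4q$, and $\mathbf E|\xi|^j\le Cq^{-j}$ for $j\le6$.

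A *measurement of order $q$* of a number $s=\sin^2\alpha$ is the random variable $t=\sin^2(\alpha+\xi)$. The probability that $t$ lies in a given set is an even trigonometric polynomial in $2\alpha$, hence a polynomial in $s$, of degree less than $4q$. Moreover,

$$|\sqrt t-\sqrt s|\le|\xi|,\qquad\mathbf Et=(1-2\beta)s+\beta,\qquad\beta=\mathbf E\sin^2\xi\le Cq^{-2}. \tag{4.3}$$

All measurements below use independent variables $\xi$.

*Frames.* Let $\mathscr L$ be the compact set of affine functions with values in $[0,1]$ on $K$. Define a metric on $K$ by

$$\rho(x,y)=\max_{\ell\in\mathscr L}\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|\le1.$$

For $y\in K$ and $h>0$, a *frame at $(y,h)$* is a choice of $\ell_1,\dots,\ell_k\in\mathscr L$ that maximizes the absolute determinant of the vectors $\nabla\ell_i/(\sqrt{\ell_i(y)}+h)$. By Cramer's rule, for all $\ell\in\mathscr L$ and $x,x'\in R^k$,

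$$\frac{|\ell(x)-\ell(x')|}{\sqrt{\ell(y)}+h}\le\sum_{i=1}^k\frac{|\ell_i(x)-\ell_i(x')|}{\sqrt{\ell_i(y)}+h}. \tag{4.4}$$

If $x,x'\in K$ both lie within $\rho$-distance $h$ of $y$, then

$$\max_i\big|\sqrt{\ell_i(x)}-\sqrt{\ell_i(x')}\big|\le\frac h{20k}\quad\text{implies}\quad\rho(x,x')\le\frac h2. \tag{4.5}$$

Indeed, the right side of (4.4) is then at most $h/10$. For $\ell\in\mathscr L$, write $\delta$ and $\sigma$ for the absolute difference and the sum of $\sqrt{\ell(x)}$ and $\sqrt{\ell(x')}$. We get $\delta\sigma\le(\sigma+2h)h/10$. If $\delta>h/2$, then $2h<4\sigma$, so $\delta\sigma<\sigma h/2$, a contradiction.

*Locating $x$.* Fix a large integer $J$ and a point $y_0\in K$, and put $h_j=2^{-j}$. At step $j=0,\dots,J-1$, take a frame at $(y_j,h_j)$ and measure each $\ell_i(x)$ with order $q_j=\lceil2^{(J+j)/2}\rceil$. Round the square root of the outcome to the nearest multiple $a_i$ of $h_j/(80k)$. Choose $y_{j+1}\in K$ with

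$$\rho(y_{j+1},y_j)\le h_j,\qquad\big|\sqrt{\ell_i(y_{j+1})}-a_i\big|\le h_j/(40k)\quad(1\le i\le k),$$

and put $y_{j+1}=y_j$ if no such point exists. There are finitely many possible histories of rounded outcomes. We fix the choices for each history in advance, independently of $x$.

Say that step $j$ fails if one of its variables has $|\xi|>h_j/(80k)$. By the sixth moment bound, this has probability at most $C(q_jh_j)^{-6}\le C8^{j-J}$. If $\rho(x,y_j)\le h_j$ and the step does not fail, then $x$ itself is an admissible choice of $y_{j+1}$, and (4.5) gives $\rho(x,y_{j+1})\le h_{j+1}$. If the first failure occurs at step $j$, then $\rho(x,y_J)\le3h_j$. Hence

$$\mathbf E\rho(x,y_J)^2\le h_J^2+C\sum_{j<J}8^{j-J}h_j^2\le Ch_J^2. \tag{4.6}$$

*Removing the bias.* Put $y=y_J$ and $h=h_J$. Take a frame at $(y,h)$ and make fresh measurements $t_i$ of $\ell_i(x)$, of order $2^J$. For large $J$ we have $\beta\le1/4$. Define $w\in R^k$ by

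$$\ell_i(w)=(t_i-\beta)/(1-2\beta),\qquad1\le i\le k.$$

By (4.3), $w$ has mean $x$ conditionally on each history.

Let $H=1+\rho(x,y)/h$, and let $Z=1+\max_i|\xi_i|/h$ for the fresh variables $\xi_i$. By (4.3),

$$|\ell_i(w)-\ell_i(x)|\le ChZ^2\big(\sqrt{\ell_i(x)}+h\big)\le ChHZ^2\big(\sqrt{\ell_i(y)}+h\big).$$

Thus, with $A=C'hHZ^2$ for a suitable $C'\ge1$, (4.4) gives

$$|\ell(w)-\ell(x)|\le A\big(\sqrt{\ell(y)}+h\big)\qquad(\ell\in\mathscr L).$$

The last factor is at most 2, and also at most $\sqrt{\ell(x)}+A$. It follows that $|\ell(w)-\ell(x)|\le2A$ and

$$\ell(w)\ge\ell(x)-A\sqrt{\ell(x)}-A^2\ge-2A^2.$$

For every unit vector $u$, the function $(\langle u,\cdot\rangle-\min_K\langle u,\cdot\rangle)/d$ belongs to $\mathscr L$. Therefore

$$|w-x|\le2dA,\qquad\operatorname{dist}(w,K)\le2dA^2.$$

Since $Z$ is independent of $H$ and $\mathbf EZ^4\le C$, (4.6) gives $\mathbf EA^2\le Ch^2$.

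Let $\mu_x$ be the law of the point of $K$ nearest to $w$. The two quantities in (4.2) are then at most $Cdh^2$ and $Cd^2h^2$. Summing over histories shows that $\mu_x(B)$ is a polynomial in $x$ of degree at most $4k(2^J+\sum_jq_j)\le C2^J$. For large $r$, take the largest $J$ with $C2^J\le r$. For the remaining $r$, a fixed point mass suffices. ∎

**THEOREM 3.** *Suppose that $f=g+\psi_K$, where $g$ is convex on $R^n$ with Lipschitz gradient, and $K$ is compact and convex with $1\le\dim K<n$. Then $e_r(f)\le Cr^{-2}$. Moreover, $e_r(f)\ge cr^{-2}$ in each of the following cases:*

(i) *$K$ is a polytope that is not simple;*

(ii) *$g$ is not affine on $K$;*

(iii) *$\dim K\ge2$, and there are Euclidean balls $B\subset K\subset B'$ in $\operatorname{aff}K$, of positive radius, whose boundaries have a common point.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of $\nabla g$. For the measures of Lemma 7, Taylor's formula gives $\int g\,d\mu_x\le g(x)+Cr^{-2}$. Partition $K$ into finitely many nonempty Borel sets $B_i$ of diameter at most $r^{-2}$. Lemma 1, with $v_i\in B_i$ and $p_i(x)=\mu_x(B_i)$, gives the upper bound.

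Case (i) is Lemma 5(i). For the other cases, let $\eta>e_r(f)$.

(ii) Choose a segment in $\operatorname{ri}K$ with different gradients at its ends, and divide it into $N$ equal parts. One part $[x_0,x_1]$ has $\gamma=|\nabla g(x_1)-\nabla g(x_0)|\ge c/N$. The standard inequality

$$|\nabla g(y)-\nabla g(x_i)|^2\le2\Lambda\,[g(y)-g(x_i)-\langle\nabla g(x_i),y-x_i\rangle]$$

shows that $\int|\nabla g-\nabla g(x_i)|\,d\mu\le C\sqrt\eta$ for $\mu\in\mathscr M(x_i,\eta)$. Apply Lemma 3 to $z=\min\{1,|\nabla g-\nabla g(x_0)|/\gamma\}$. Bernstein's inequality gives

$$1\le|p(x_1)-p(x_0)|+C\sqrt\eta/\gamma\le Cr/N+CN\sqrt\eta.$$

Taking for $N$ a large fixed multiple of $r$ gives $\eta\ge cr^{-2}$.

(iii) Use coordinates $(y,t)\in R^{k-1}\times R$ in which the common point is $x_0=0$ and the centers are $(0,a)$ and $(0,a')$, with $0<a\le a'$. Then $|y|^2\le2a't$ on $K$. For small $\varepsilon>0$, let $x_1$ maximize $\varepsilon y_1-t$ on $K$, with maximum $m$. Comparison with $B$ gives $m\ge a\varepsilon^2/3$. At $x_1$ we have $t\le\varepsilon|y|$, so $|y|\le2a'\varepsilon$ and $t\le2a'\varepsilon^2$.

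The functions $\ell_0=t$ and $\ell_1=m+t-\varepsilon y_1$ are nonnegative on $K$ and vanish at $x_0$ and $x_1$, respectively. Since $\ell_1\ge m-\varepsilon\sqrt{2a'\ell_0}$, we have $\max\{\ell_0,\ell_1\}\ge\gamma=c\varepsilon^2$ on $K$. Take $z=\min\{1,\ell_0/\gamma\}$, so that $1-z\le\ell_1/\gamma$. Lemma 3 gives

$$0\le p\le1\ \text{ on }K,\qquad p(x_0)\le\eta/\gamma,\qquad p(x_1)\ge1-2\eta/\gamma.$$

The point $x_1$ is within $C\varepsilon^2$ of a point of $\partial B$ whose arc distance from $x_0$ is at most $C\varepsilon$. By the inequalities of Markov and Bernstein, $|p(x_1)-p(x_0)|\le C(r^2\varepsilon^2+r\varepsilon)$. This is at most $1/2$ when $\varepsilon$ is a small fixed multiple of $1/r$. Then $\eta\ge\gamma/6\ge cr^{-2}$. ∎

The bound on the degree is essential to the obstruction in Theorem 1.

**COROLLARY 3A.** *Suppose that $f_\nu$ and $f$ are closed convex functions on $R^n$, that $f_\nu\to^\tau f$, and that the positive integers $r_\nu$ tend to $\infty$. Then there is a corrector with $\deg T_\nu\le r_\nu$.*

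*Proof.* Fix $m$ with $D_m\ne\varnothing$. Contract $D_m$ slightly toward a point of $\operatorname{ri}\operatorname{dom}f$, as in the proof of Theorem 1. On the image, which is compact and convex, $f$ is Lipschitz. Apply Lemma 7 in the affine hull of the image, discretize as above, and compose the weights with the contraction. Lemma 1 gives a degree $r(m)$ with $\limsup_\nu\delta_{r(m)}(f_\nu,D_m)<1/m$. Now let $m$ increase sufficiently slowly with $\nu$. ∎

## 5. Convergence of Convex Sets and of Perturbed Infima

Convergence of closed convex sets is $\tau$-convergence of their indicator functions. Pointwise convergence of the indicators requires each point of the limit to lie eventually in the approximating sets [1, Sect. 5]. Polynomial maps can remove this requirement to the following extent.

**THEOREM 4.** *Suppose that $K\subset R^n$ is nonempty, closed and convex. The following are equivalent:*

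(i) *for every sequence of closed convex sets $K_\nu\to K$ there are polynomial maps $T_\nu$ of degree at most $r$ such that, for each $x\in K$, $T_\nu x\to x$ and $T_\nu x\in K_\nu$ for large $\nu$;*

(ii) *$K$ has nonempty interior or has the form (3.1).*

*Proof.* Theorem 1 shows that (ii) implies (i). Assume (i) and $\operatorname{int}K=\varnothing$. For any $L$ over $K$, the sequence (2.4) built from $\psi_L$ consists of indicator functions. Lemmas 2 and 4 then give (3.1). ∎

Finally, we return to (1.1) and ask for a correction that serves all linear perturbations at once:

$$T_\nu x^*\to x^*,\qquad\inf[f_\nu-\langle\cdot,T_\nu x^*\rangle]\to\inf[f-\langle\cdot,x^*\rangle]\qquad\text{for all }x^*\in R^n. \tag{5.1}$$

**THEOREM 5.** *Suppose that $f$ is a finite convex function on $R^n$. Then every sequence of closed convex functions converging pointwise to $f$ admits polynomial maps $T_\nu$ of degree at most $r$ satisfying (5.1) if and only if either*

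(i) *there is no line on which $f$ is affine; or*

(ii) *$f=\alpha+\psi_Q^*(\cdot-x_0)$ for some $\alpha\in R$, $x_0\in R^n$, and some product $Q$ of at most $r$ simplices.*

*Proof.* Since $f$ is finite, pointwise convergence to $f$ is equivalent to $\tau$-convergence [5, Theorem 7.17], and hence to $f_\nu^*\to^\tau f^*$ [5, Theorem 11.34]. By the remark after (2.2), maps satisfying (5.1) exist exactly when $\{f_\nu^*\}$ has a corrector of degree at most $r$.

Apply Theorem 1 to $f^*$. Its first alternative is equivalent to (i) [14, Corollary 13.4.2]. In its second alternative, finiteness of $f$ forces $\operatorname{dom}f^*$ to be bounded, and conjugation gives (ii). ∎

**COROLLARY 5A.** *Consider all sequences of closed convex functions converging pointwise to $f$.*

(i) *For $f(x)=|x_1|+\dots+|x_k|$ on $R^{k+1}$, $k\ge1$, the least degree that always suffices in (5.1) is $k$.*

(ii) *For $f(x)=|x_1|+|x_2|+|x_1+x_2|$ on $R^3$, no fixed degree always suffices, and $c\theta_1^r\le e_r(f^*)\le C\theta_2^r$ with $\theta_1,\theta_2\in(0,1)$.*

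(iii) *For $f(x)=\max\{|x_1|,|x_2|,|x_3|\}$ on $R^4$, no fixed degree always suffices, and $cr^{-2}\le e_r(f^*)\le Cr^{-2}$.*

*Proof.* The conjugates are the indicators of a $k$-cube, a hexagon and an octahedron, each lying in a hyperplane. A $k$-dimensional product of $s$ simplices has $k+s$ facets, so the cube requires $s=k$. The hexagon is simple but is not a product of simplices, and the octahedron is not simple. Apply Theorems 5, 2 and 3. ∎
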